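# Every Nonnegative Polynomial on a Simplex has a Self-Similar Bernstein Certificate in Additional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the Bernstein Theorem to all polynomials that are nonnegative on a simplex, with no assumption on their zeros. Subdivision alone is known to be insufficient, so we allow additional variables and a recursive comparison. A polynomial is nonnegative on a simplex if and only if it extends to a polynomial $F$ on a simplex of possibly higher dimension with the following property. On each simplex of a finite triangulation, the Bernstein coefficients of $F$ dominate those of a combination of affine copies of $F$, with nonnegative weights of sum less than one. Rational polynomials have rational certificates. The proof uses resolution of singularities and gives no bound on the size of the certificate.

## 1 Introduction

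A polynomial that is positive on a simplex has positive Bernstein coefficients on every sufficiently fine subdivision [3, 10]. Such a certificate consists of linear inequalities, which makes it useful in optimization and in the search for Lyapunov functions [2]. In these applications, however, the polynomial usually has zeros.

Castle, Powers and Reznick [4] determined which polynomials with zeros have a Pólya certificate, and Schweighofer [15] gave sufficient conditions on compact semialgebraic sets. Sloth [16] found a nonnegative bivariate quartic with a single zero that no subdivision certifies. Harris and Parrilo [7] strengthened the univariate coefficient test by geometric means.

Sums of squares have a similar limitation. From dimension three on, some nonnegative polynomials on a simplex are not sums of squares multiplied by products of the constraints [14]. The classical complete certificate needs both squares and a denominator [18]. Other certificates use squares modulo ideals of critical points [12], and Mai [11] combined these with resolution of singularities.

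This paper gives a complete certificate that involves only straight simplices, affine maps and linear inequalities between Bernstein coefficients. We prove that $P$ is nonnegative on a simplex if and only if it is the restriction, to a face of a larger simplex, of a polynomial $F$ for which
$$
F-\sum_l c_l\,F\circ\varphi_l,\qquad c_l\ge0,\quad \sum_l c_l<1,
$$
has nonnegative Bernstein coefficients on each simplex $\sigma$ of a triangulation. The weights $c_l$ and the affine maps $\varphi_l$, which send $\sigma$ into the larger simplex, depend on $\sigma$. The result holds in every dimension and degree, and all data can be chosen in the field generated by the coefficients of $P$. It is an existence theorem: we do not bound the number of variables, the degree of $F$, or the number of simplices.

The proof borrows several known ideas. The soundness argument is the minimum principle of discounted dynamic programming. Subdivision of Bézier maps is treated as an iterated function system, as in [6]. Overlapping covers play the role of redundant digits in computer arithmetic [1]. Blow-ups are handled by deformation to the normal cone [5, Chapter 5].

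Section 2 defines the certificate and constructs one for Sloth's polynomial. Section 3 proves the existence theorem from the closure rules in Appendix A. Section 4 shows that neither the recursion nor the additional variables can be omitted.

## 2 Preliminaries

Let $\triangle_n=\{x\in\mathbb R^n\mid x_i\ge0,\ \sum_i x_i\le1\}$, where $n\geq 1$. For $N\ge n$, we identify $\triangle_n$ with the face of $\triangle_N$ on which the last $N-n$ coordinates vanish.

Let $\sigma\subset\mathbb R^m$ be an $m$-simplex with barycentric coordinates $\lambda_0,\dots,\lambda_m$. A polynomial $P$ of degree at most $d$ has a unique expansion
$$
P=\sum_{|\alpha|=d}b_\alpha(P,d,\sigma)\,\mathcal B^d_\alpha,\qquad \mathcal B^d_\alpha=\binom d\alpha\lambda^\alpha .
$$
The Bernstein coefficients of a polynomial map are called its *control points*. We use three standard facts.

- **(B1)** A product of at most $d$ affine functions that are nonnegative on $\sigma$ has nonnegative coefficients of degree $d$. Hence, nonnegativity of the coefficients is preserved by sums, products, degree elevation and passage to a subsimplex.
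- **(B2)** For fixed $P$ and $d$, all coefficients tend to $P(p)$ as the vertices of $\sigma$ tend to $p$. Indeed, they are values of the polar form of $P$ at the vertices [13].
- **(B3)** A polynomial map sends $\sigma$ into the convex hull of its control points. Applying an affine map to its values applies that map to its control points.

**Definition 1 (Self-Similar Certificate).** A *self-similar certificate* for $P\in\mathbb R[X_1,\dots,X_n]$ consists of

1. integers $N\ge n$ and $d$, and a polynomial $F$ in $N$ variables of degree at most $d$ that equals $P$ on $\triangle_n$;
2. a finite triangulation of $\triangle_N$;
3. for each $N$-simplex $\sigma$ of the triangulation, a finite, possibly empty, list of affine maps $\varphi_l$ with $\varphi_l(\sigma)\subset\triangle_N$ and weights $c_l\ge0$ with $\sum_lc_l<1$, such that
$$
b_\alpha(F,d,\sigma)\ \ge\ \sum_l c_l\,b_\alpha(F\circ\varphi_l,d,\sigma)\qquad\text{for all }|\alpha|=d. \tag{1}
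$$

An ordinary certificate of nonnegativity is the case where $N=n$ and all lists are empty. Once the other data are fixed, finding $F$ is a linear feasibility problem.

**Proposition 1.** *A polynomial with a self-similar certificate is nonnegative on $\triangle_n$.*

*Proof.* Let $\mu$ be the minimum of $F$ on $\triangle_N$, attained at a point $x$ of some $\sigma$. By (1),
$$
\mu=F(x)\ge\sum_lc_lF(\varphi_l(x))\ge\mu\sum_lc_l .
$$
Since $\sum_lc_l<1$, this gives $\mu\ge0$. ∎

**Example 1.** Let $\lambda_0=1-X_1-X_2$, $\lambda_1=X_1$ and $\lambda_2=X_2$. The polynomial of [16] is
$$
P=18\lambda_0^2\lambda_1^2+12\lambda_0\lambda_1\lambda_2(\lambda_1-\lambda_2)+3\lambda_1^4+30\lambda_2^4. \tag{2}
$$
Triangulate $\triangle_2$ by joining $(\frac14,\frac14)$ to $(0,0)$, $(1,0)$, $(\frac12,\frac12)$, $(0,1)$ and $(0,\frac12)$.

On two of the five triangles we have $\lambda_1\ge\lambda_2$, so the coefficients of $P$ are nonnegative by (2) and (B1). On two others we have $\lambda_2\ge\lambda_1$ and $2\lambda_2\ge\lambda_0$. There the same conclusion follows from
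$$
P=18\lambda_0^2\lambda_1^2+12\lambda_0\lambda_1^2\lambda_2+3\lambda_1^4+6\lambda_2^4+12\lambda_2^3(2\lambda_2-\lambda_0)+12\lambda_0\lambda_2^2(\lambda_2-\lambda_1).
$$

The last triangle $\sigma$ has vertices $(0,0)$, $(\frac14,\frac14)$ and $(0,\frac12)$. The functions $X_1$, $Z=X_2-X_1$ and $W=1-2X_1-2X_2$ are nonnegative on $\sigma$, and $\varphi=(4X_1,2Z)$ maps $\sigma$ onto $\triangle_2$. Expansion gives
$$
P-\tfrac1{16}P\circ\varphi=72WX_1^3+57X_1^4+168X_1^3Z+162X_1^2Z^2+108X_1Z^3 .
$$
Thus $P$ has a self-similar certificate with $F=P$, five triangles and one affine map.

## 3 Existence of Certificates

This section proves the converse of Proposition 1.

**Theorem 1 (Bernstein Theorem with Zeros).** *Let $\mathbb K$ be a subfield of $\mathbb R$, and let $P\in\mathbb K[X_1,\dots,X_n]$. Then $P$ is nonnegative on $\triangle_n$ if and only if it has a self-similar certificate, for some $N\ge n$ and some $d$. The polynomial $F$, the vertices, the affine maps and the weights can all be chosen over $\mathbb K$.*

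The statement about $\mathbb K$ already has content in one variable. The polynomial $(2X^2-1)^2$ has no ordinary certificate with rational vertices, because its zero must be a vertex.

In this section and in the appendix, all polynomials, constants, affine maps, polytopes and varieties are defined over $\mathbb K$. Points may have arbitrary real coordinates. Polytopes are convex and compact, and need not have full dimension.

We first work with several polynomials and overlapping pieces. They are merged into one polynomial at the end.

**Definition 2 (Recursive Polynomial).** An *overlapping cover* of a polytope $D$ is a finite family of polytopes $S\subset D$ whose interiors, in the topology of $D$, cover $D$.

A *system* is a finite family of pairs $(F_i,D_i)$, with $D_i\subset\mathbb R^{m_i}$ a polytope and $F_i$ a polynomial in $m_i$ variables, that has the following property. Each $D_i$ has an overlapping cover, and on each member $S$ of this cover there is an identity
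$$
F_i=\gamma+\sum_l c_l\,F_{i_l}\circ\varphi_l . \tag{3}
$$
Here the sum is finite, $\gamma\ge0$ and $c_l\ge0$ are constants, $\sum_lc_l<1$, and $\varphi_l$ is affine with $\varphi_l(S)\subset D_{i_l}$.

A polynomial $F$ is *recursive on $D$* if $(F,D)$ belongs to a system.

We also need a local version. Let $V$ be a smooth variety and $p\in V(\mathbb R)$. Write $\mathcal O_{V,p}$ for the local ring of rational functions over $\mathbb K$ that are regular at $p$, and write $\mathcal O_p$ when $V$ is an affine space. A *positive unit* is an element whose value at $p$ is positive.

**Definition 3 (Corner).** A *corner* at $p$ is a finite, possibly empty, list of elements of $\mathcal O_{V,p}$ that vanish at $p$, called boundary functions. An element is *elementary* if it is a positive unit times a monomial in the boundary functions.

A *coordinate corner* is a corner in an affine space whose boundary functions are coordinates $y_b$, $b\in B$. Its orthant is $\Omega=\{y\mid y_b\ge0,\ b\in B\}$.

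**Definition 4 (Representable Function).** At a coordinate corner, $g\in\mathcal O_p$ is *locally recursive* if there is a polynomial $q$ with $q(p)>0$ such that $qg$ is a polynomial that is recursive on a polytopal neighborhood of $p$ in $\Omega$.

At an arbitrary corner, $f\in\mathcal O_{V,p}$ is *representable* if $f=g\circ\psi$, where

- $\psi$ is a tuple of elements of $\mathcal O_{V,p}$;
- $g$ is locally recursive at a coordinate corner at $\psi(p)$;
- $\psi_b$ is elementary for each boundary coordinate $y_b$ of that coordinate corner.

By Lemma 5, a representable function at a coordinate corner is locally recursive. We will establish representability by induction along a resolution.

The following theorem is due to Hironaka [8, Main Theorem II]. In this form it follows by repeated application of [9, Theorem 3.68].

**Theorem 2 (Resolution).** *Let $V_0$ be a smooth variety over a field of characteristic zero, $J_0$ a nonzero ideal sheaf, and $E_0$ a simple normal crossing divisor. There are blow-ups $V_{i+1}\to V_i$, $0\le i<k$, with smooth centers $C_i$, possibly of codimension one, such that:*

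1. *$C_i$ has simple normal crossings with $E_i$, and the reduced preimage $E_{i+1}$ of $E_i\cup C_i$ is a simple normal crossing divisor.*
2. *$J_i$ has order $e_i\ge1$ along each component of $C_i$. The ideal $J_{i+1}$ is the pullback of $J_i$ divided by the $e_i$-th power of the ideal of the exceptional divisor.*
3. *$J_k$ is the unit ideal.*

Let $P\ne0$. Apply Theorem 2 over $\mathbb K$ to affine $n$-space, with $J_0=(P)$ and with $E_0$ the union of the facet hyperplanes of $\triangle_n$. Every $J_i$ is then locally principal.

**Proposition 2.** *Let $p\in V_i(\mathbb R)$. Consider a corner whose boundary functions are local equations of distinct components of $E_i$ through $p$. Let $f$ generate $J_i$ at $p$. Suppose that $f\ge0$ at all real points near $p$ where the boundary functions are nonnegative. Then $f$ is representable.*

The proof replaces a blow-up by the linear map $(t,u)\mapsto(t/2,2u)$, and it replaces the equations of $V_i$ by a quadratic penalty.

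*Proof.* We use descending induction on $i$. If $i=k$, then $f$ is a positive unit, and we take $\psi=f$ and $g(y)=y$. If $i<k$ and $p\notin C_i$, the blow-up is an isomorphism near $p$, and the induction hypothesis applies. Assume therefore that $p\in C_i$, and put $e=e_i$.

*Step 1: local equations.* By the normal crossing property, there are $z_1,\dots,z_n\in\mathcal O_{V_i,p}$ with independent differentials at $p$ such that

- $z'=(z_1,\dots,z_r)$ generates the ideal of $C_i$;
- the boundary functions are $z_b$, $b\in B$.

The given boundary functions differ by units from coordinates adapted to $E_i$ and $C_i$, so they may be used as such coordinates. Write $z=(z',z'')$.

The map $z$ is étale at $p$. By the standard presentation of étale algebras [17, Tag 00U9], we may regard $p$ as a point of an affine space with coordinates $(z,v)$, where $v=(v_1,\dots,v_s)$, and write
$$
\mathcal O_{V_i,p}=\mathcal O_p/(h_1,\dots,h_s).
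$$
Here the $h_j$ are polynomials, and the matrix $\partial_vh$ is invertible at $p$. Define the Newton step $\nu=v-(\partial_vh)^{-1}h\in\mathcal O_p^s$. Taylor's formula gives
$$
\nu\equiv v \pmod{(h)},\qquad h_j(z,\nu)\in(h)^2. \tag{4}
$$
Since $f$ has order $e$ along the smooth center, there are $a_\alpha\in\mathcal O_p$ such that
$$
f=\sum_{|\alpha|=e}a_\alpha(z,v)\,(z')^\alpha\qquad\text{in }\mathcal O_{V_i,p}.
$$

*Step 2: the auxiliary function.* Introduce the variables $y=(t,u,z'',v)$, where $u=(u_1,\dots,u_r)$. Regard functions of $(z,v)$ as functions of $y$ through the substitution $z'=tu$. For a constant $M>0$, put
$$
G=\sum_{|\alpha|=e}a_\alpha(z,v)\,u^\alpha,\qquad \pi(y)=(t,u,z'',\nu(z,v)),\qquad G_M=G\circ\pi+M\sum_jh_j^2 .
$$
The linear map $\varphi(y)=(t/2,2u,z'',v)$ leaves $(z,v)$ unchanged. Hence
$$
G_M=2^{-e}\,G_M\circ\varphi+(1-2^{-e})M\sum_jh_j^2. \tag{5}
$$

Let
$$
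U=\{u\in[-1,1]^r\mid u_j\ge0\text{ for }j\in B,\ j\le r\}.
$$
For $u^*\in U$, consider the point $w=w(u^*)=(0,u^*,z''(p),v(p))$. All the functions above are regular at $w$, and $\pi(w)=w$. Give $w$ the coordinate corner with boundary functions
$$
t,\qquad u_j\ \ (j\in B,\ j\le r,\ u_j^*=0),\qquad z_b\ \ (b\in B,\ b>r).
$$

*Step 3: if $u^*\ne0$, then $G_M$ is locally recursive at $w$ for large $M$.* After renumbering, $u_1^*\ne0$. Let $\varepsilon$ be its sign. The corresponding chart of the blow-up has the ring
$$
\mathcal O_{V_i,p}[T_2,\dots,T_r]/(z_j-z_1T_j).
$$
The substitutions $z'=tu$ and $T_j=u_j/u_1$ map this ring to $\mathcal O_w/(h)$. Evaluation at $w$ therefore defines a real point $p'$ of $V_{i+1}$ above $p$. We obtain a homomorphism
$$
\rho:\mathcal O_{V_{i+1},p'}\to\mathcal O_w/(h)
$$
that preserves values at the base points.

Write $f=(\varepsilon z_1)^ef'$. Then $f'$ generates $J_{i+1}$ at $p'$, and $\rho(f')=G/(\varepsilon u_1)^e$. Give $p'$ the boundary functions
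$$
\varepsilon z_1,\qquad \varepsilon T_j\ \ (j\in B,\ 2\le j\le r,\ u^*_j=0),\qquad z_b\ \ (b\in B,\ b>r). \tag{6}
$$
They are local equations of distinct components of $E_{i+1}$.

Near $p'$, nonnegativity of the functions (6) implies $z_b\ge0$ for all $b\in B$. Indeed, $z_j=(\varepsilon z_1)(\varepsilon T_j)$ for $2\le j\le r$, and $\varepsilon T_j(p')>0$ when $u_j^*>0$. Moreover, $\varepsilon=1$ when $1\in B$.

It follows that $f'\ge0$ on the part of this region where $\varepsilon z_1>0$. The functions (6) belong to a local coordinate system, so $f'\ge0$ on the whole region by continuity. The induction hypothesis gives a representation $f'=g\circ\psi$.

The map $\rho$ sends the functions (6) to $t\,\varepsilon u_1$, $u_j/(\varepsilon u_1)$ and $z_b$. These are elementary at $w$. Any lift of a positive unit is a positive unit. Thus $\rho(\psi)$ lifts to a tuple $\tilde\psi$ over $\mathcal O_w$ whose boundary components are elementary, and
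$$
G-(\varepsilon u_1)^e\,g\circ\tilde\psi\in(h).
$$
Compose this relation with $\pi$ and use (4). This gives a symmetric matrix $A$ over $\mathcal O_w$ with
$$
G_M=(\varepsilon u_1)^e\,g\circ\tilde\psi\circ\pi+h^{T}(MI+A)h. \tag{7}
$$

The map $\pi$ fixes $w$ and all boundary coordinates. Hence the boundary components of $\tilde\psi\circ\pi$ are elementary, and the first term of (7) is locally recursive by Lemmas 4 and 5.

For large $M$, the matrix $MI+A$ is positive definite at $w$. It then has a factorization $L\Lambda L^T$ over $\mathcal O_w$, where $\Lambda$ is diagonal and its diagonal entries are positive units. The second term of (7) is thus a sum of squares multiplied by positive units. It is locally recursive by Lemma 4, and so is $G_M$.

*Step 4: closing the recursion.* Choose a polynomial $q(z,v)$ with $q(p)>0$ that clears the denominators of all $a_\alpha(z,\nu)$. Then $H_M=qG_M$ is a polynomial in $y$, and $q\circ\varphi=q$.

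Consider the compact set
$$
\Sigma=\{w(u^*)\mid u^*\in U,\ \|u^*\|_\infty\ge\tfrac12\}.
$$
By Step 3 and Lemma 4, each point of $\Sigma$ has a polytopal neighborhood in its orthant on which $q>0$ and some $H_M$ is recursive. Increasing $M$ adds a positive multiple of $q\sum_jh_j^2$, which is recursive on the same neighborhood. We can therefore choose one $M$ and finitely many such neighborhoods whose interiors cover $\Sigma$.

Let $t_0>0$ be rational. Let $Q$ be a box that is a neighborhood of $(z''(p),v(p))$ in $\{z_b\ge0\mid b\in B,\ b>r\}$, and put
$$
D=[0,2t_0]\times U\times Q.
$$
By compactness, if $t_0$ and $Q$ are small enough, then $q>0$ on $D$ and the chosen interiors cover $D\cap\{\|u\|_\infty\ge\frac12\}$.

The intersections of the chosen neighborhoods with $D$, together with $S=D\cap\{\|u\|_\infty\le\frac12\}$, form an overlapping cover of $D$. We have $\varphi(S)\subset D$, and (5) gives
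$$
H_M=2^{-e}H_M\circ\varphi+(1-2^{-e})Mq\sum_jh_j^2 .
$$
The last term is recursive on $D$ by Lemmas 2 and 4, and $2^{-e}<1$. By Lemma 1, $H_M$ is recursive on $D$.

*Step 5: recovering $f$.* By Step 4, $G_M$ is locally recursive at $(t_0,0,z''(p),v(p))$, with the boundary coordinates $u_j$ for $j\in B$, $j\le r$, and $z_b$ for $b\in B$, $b>r$. The tuple $\chi=(t_0,z'/t_0,z'',v)$ on $V_i$ sends $p$ to this point, and its boundary components are elementary. On $V_i$ we have $h=0$ and $\nu=v$. Hence $f=t_0^e\,G_M\circ\chi$, and $f$ is representable. ∎

*Proof of Theorem 1.* Sufficiency is Proposition 1, and the case $P=0$ is trivial. Let $P\neq0$ be nonnegative on $\triangle_n$.

At a point $p\in\triangle_n$, choose $n$ of the barycentric coordinates as affine coordinates, including all that vanish at $p$. The vanishing ones define a coordinate corner. Proposition 2 with $i=0$ shows that $P$ is representable there. By Lemmas 5 and 4, $P$ is recursive on a neighborhood of $p$ in $\triangle_n$. By compactness and Lemma 1, there is a system $(F_i,D_i)$, $1\le i\le I$, with $(F_1,D_1)=(P,\triangle_n)$.

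It remains to turn this system into a certificate. Overlap is no longer needed. Let $\theta<1$ bound all the sums of weights. Substitute the identities (3) into themselves, on the intersections of the pieces with the preimages of other pieces. This gives identities of the same form, on finite covers by polytopes, with sums of weights at most $\theta^2$. By repetition, we may assume that all sums of weights are less than $1/I$.

Choose $d\ge1$ with $d\ge\deg F_i$ for all $i$. Introduce a variable $x_{i,a}$ for each vertex $a$ of $D_i$. Write $x_i=(x_{i,a})_a$ and $|x_i|=\sum_ax_{i,a}$, and define forms of degree $d$ by
$$
\Phi_i(x_i)=|x_i|^d\,F_i\Big(\sum_ax_{i,a}\,a\,\big/\,|x_i|\Big).
$$
Triangulate each $D_i$ using only its vertices. This expresses the points of $D_i$ as convex combinations of its vertices, with piecewise affine coefficients.

Refine the covers so that every $\varphi_l$ maps its piece into one simplex of these triangulations, and homogenize (3). The orthant $\{x_i\ge0\}$ is then covered by finitely many polyhedral cones, and on each of them
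$$
\Phi_i(x_i)=\gamma|x_i|^d+\sum_lc_l\,\Phi_{i_l}(A_lx_i). \tag{8}
$$
Here $A_l$ is linear, and on the cone we have $A_lx_i\ge0$ and $|A_lx_i|=|x_i|$.

Regard all the $x_{i,a}$, together with one more variable $x_*$, as the barycentric coordinates of a simplex $\triangle_N$. Order them so that the block $x_1$ corresponds to the face $\triangle_n$. Put
$$
F=\sum_{i=1}^I\Phi_i(x_i).
$$
Then $F=P$ on $\triangle_n$. Each term $\Phi_{i_l}(A_lx_i)$ in (8) is the value of $F$ at the point of $\triangle_N$ whose block $i_l$ is $A_lx_i$, whose other blocks vanish, and whose coordinate $x_*$ is $1-|x_i|$. This point depends affinely on $x$.

Choose a triangulation of $\triangle_N$ over $\mathbb K$ such that, on each simplex $\sigma$, every block $x_i$ stays in one cone. Sum the identities (8) over $i$. On $\sigma$, this expresses $F$ as $\sum_i\gamma_i|x_i|^d$ plus a combination of affine copies of $F$ with total weight less than one. The first sum has nonnegative Bernstein coefficients by (B1). This proves (1). ∎

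## 4 Counterexamples

Definition 1 adds two features to ordinary subdivision. Each is needed already for bivariate quartics with a single zero.

**Proposition 3.**

1. *The polynomial (2) has no self-similar certificate in which all weights vanish, whatever $N$ and $d$ are.*
2. *The polynomial $P=(X_2-X_1^2)^2+X_2^3$, which is positive on $\triangle_2\setminus\{0\}$, has no self-similar certificate with $N=2$.*

*Proof.* 1. This is the argument of [16], in arbitrary degree. Such a certificate would restrict to an ordinary certificate on the face $\triangle_2$. Consider the triangle with a vertex at the origin and an edge on the $X_2$-axis. In its barycentric coordinates $\mu_0,\mu_1,\mu_2$, we have $X_1=\beta\mu_1$ and $X_2=\beta'\mu_1+\kappa\mu_2$ with $\beta,\kappa>0$.

Expand (2) in $\mu_1$ and $\mu_2$. The only monomial $\mu_1^i\mu_2^j$ with $i\le1$ and $j\le2$ that occurs is $\mu_1\mu_2^2$, with coefficient $-12\beta\kappa^2$. After homogenization, this is also the coefficient of $\mu_0^{d-3}\mu_1\mu_2^2$. Thus one Bernstein coefficient is negative.

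2. Suppose that a certificate with $N=2$ exists, so that $F=P$. Let $\sigma$ be the triangle with a vertex at the origin and an edge on the $X_1$-axis. It contains $(x,x^2)$ and $(x,2x^2)$ for small $x>0$. Discard the zero weights, and put $R=P-\sum_lc_lP\circ\varphi_l$.

The polynomials $R$ and $P\circ\varphi_l$ are nonnegative on $\sigma$, and $P(x,x^2)=x^6$. Hence $P(\varphi_l(x,x^2))=O(x^6)$. In particular, $\varphi_l$ fixes the origin. Both summands of $P$ are nonnegative on $\triangle_2$, so both are $O(x^6)$ along $\varphi_l(x,x^2)$. This forces
$$
\varphi_l=(a_lX_1+b_lX_2,\ a_l^2X_2)
$$
for some $a_l,b_l\in\mathbb R$. Consequently, $P(\varphi_l(x,x^2))\ge a_l^6x^6$, and $\sum_lc_la_l^6\le1$.

For small $x$, each barycentric coordinate of $\sigma$ at $(x,2x^2)$ is at most three times its value at $(x,x^2)$. Since $R$ has nonnegative Bernstein coefficients,
$$
0\le R(x,2x^2)\le3^dR(x,x^2)\le3^dx^6 .
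$$
On the other hand, $R(x,2x^2)=(1-\sum_lc_la_l^4)x^4+O(x^5)$. Therefore $\sum_lc_la_l^4=1$, and Hölder's inequality gives the contradiction
$$
1=\sum_lc_la_l^4\le\Big(\sum_lc_l\Big)^{1/3}\Big(\sum_lc_la_l^6\Big)^{2/3}<1 .
$$
∎

## A Useful Results

The following lemmas use only Definitions 2–4 and the facts (B1)–(B3).

**Lemma 1.** *Suppose that finitely many pairs $(F_i,D_i)$ satisfy Definition 2, except that the constant $\gamma$ in (3) is replaced by a finite sum of terms $H\circ\psi$. Here each $H$ is recursive on some polytope, and $\psi$ maps $S$ affinely into that polytope. Then each $F_i$ is recursive on $D_i$.*

*In particular, recursiveness is preserved by nonnegative linear combinations, affine substitutions and restrictions. A polynomial that is recursive on every member of an overlapping cover of $D$ is recursive on $D$.*

*Proof.* Multiplying all polynomials and all constants $\gamma$ of a system by $M>0$ gives a system. For each $H$, adjoin a system that contains $MH$, and write $H\circ\psi=M^{-1}(MH)\circ\psi$. For large $M$, all sums of weights remain below one. The remaining statements follow by scaling and by taking no terms $F_{i_l}\circ\varphi_l$. ∎

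**Lemma 2.** *Let $D\subset\mathbb R^m$ be a polytope.*

1. *Affine functions that are nonnegative on $D$ are recursive on $D$.*
2. *Products of polynomials that are recursive on $D$ are recursive on $D$.*
3. *Polynomials that are positive on $D$ are recursive on $D$.*
4. *If $q$ and $F$ are polynomials, $q>0$ on $D$, and $qF$ is recursive on $D$, then $F$ is recursive on $D$.*

*Proof.* 1. The polynomial $s$ is recursive on $[0,1]$, because
$$
s=\tfrac23\cdot\tfrac{3s}2\ \text{ on }[0,\tfrac23],\qquad s=\tfrac13+\tfrac23\cdot\tfrac{3s-1}2\ \text{ on }[\tfrac13,1]. \tag{9}
$$
The claim follows by scaling and affine substitution.

2. Let $(F_i,D_i)$ be a system, and let $H$ be recursive on $D$. Multiply (3) by $H(y)$, where $y$ is a new set of variables. Lemma 1 shows that $F_i(x)H(y)$ is recursive on $D_i\times D$. For $D_i=D$, restrict to $x=y$.

3. By parts 1 and 2, a polynomial with nonnegative Bernstein coefficients on a simplex is recursive there. By (B2), a positive polynomial has positive coefficients on a small simplex around any given point of $D$. Apply compactness and Lemma 1.

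4. It suffices to work near a point $p\in D$. Let $d=\max(1,\deg q)$ and $\eta=(2m+2)^{-d}$. Scale $q$ by a positive rational number so that $0<1-q(p)<\eta$. By (B2), there is a simplex $\sigma$ with $p$ in its interior on which all Bernstein coefficients of $1-q$ lie in $(0,\eta)$. Thus
$$
F=qF+\sum_{|\alpha|=d}\delta_\alpha\lambda^\alpha F,\qquad \delta_\alpha\ge0,\quad\sum_\alpha\delta_\alpha<2^{-d}. \tag{10}
$$
For $0\le k\le d$, consider
$$
F_k=2^{-k}s_1\cdots s_kF(x)\quad\text{on }(D\cap\sigma)\times[0,1]^k.
$$
If $k\ge1$, apply (9) to $s_k$. This expresses $F_k$ through affine copies of $F_k$ and $F_{k-1}$, with total weight at most $\frac23+\frac16$. Identity (10) expresses $F_0$ as $qF$ plus affine copies of $F_d$, with total weight $2^d\sum_\alpha\delta_\alpha<1$. By Lemma 1, $F$ is recursive on $D\cap\sigma$. ∎

The next lemma obtains nonlinear substitutions from affine ones. It is the reason for requiring the covers to overlap.

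**Lemma 3.** *Let $F$ be recursive on $D$. Let $\psi$ be a polynomial map whose control points of some degree $d$ on a simplex $\sigma$ lie in $D$. Then $F\circ\psi$ is recursive on $\sigma$.*

*Proof.* Let $(F_i,D_i)$ be a system that contains $(F,D)$, and let $k$ be the number of Bernstein polynomials of degree $d$ on $\sigma$. We treat the control points as variables. For $a=(a_\alpha)\in D_i^k$, put
$$
\psi_a=\sum_\alpha a_\alpha\mathcal B_\alpha^d,\qquad F_i^\sharp(a,x)=F_i(\psi_a(x)).
$$
We show that the pairs $(F_i^\sharp,D_i^k\times\sigma)$ form a system.

For a full-dimensional subsimplex $\tau\subset\sigma$, let $\chi_\tau:\tau\to\sigma$ be the affine bijection that respects the order of the vertices. Let $L_\tau a$ be the tuple of control points of $\psi_a$ on $\tau$. The map $L_\tau$ is linear. By (B1), each entry of $L_\tau a$ is a convex combination of the $a_\alpha$, so $L_\tau$ maps $D_i^k$ into itself. Moreover,
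$$
\psi_a(x)=\psi_{L_\tau a}(\chi_\tau x).
$$

Fix $(a^*,x^*)\in D_i^k\times\sigma$. The point $\psi_{a^*}(x^*)$ is interior, in the topology of $D_i$, to a member $S$ of the cover. There are arbitrarily small simplices $\tau$ that are neighborhoods of $x^*$ in $\sigma$. Indeed, take $\tau=\{\lambda_j\ge\beta_j\text{ for all }j\}$, where $\beta_j=0$ if $\lambda_j(x^*)=0$, and $\beta_j$ is a rational number slightly below $\lambda_j(x^*)$ otherwise.

By (B2), we can choose $\tau$ so that all entries of $L_\tau a^*$ are interior to $S$ in $D_i$. Then
$$
S^\sharp=\{a\in D_i^k\mid L_\tau a\in S^k\}\times\tau
$$
is a polytopal neighborhood of $(a^*,x^*)$ in $D_i^k\times\sigma$. On $S^\sharp$, identity (3) and fact (B3) give
$$
F_i^\sharp(a,x)=\gamma+\sum_lc_l\,F_{i_l}^\sharp\big(\varphi_l(L_\tau a),\chi_\tau x\big),
$$
where $\varphi_l$ acts on each control point. The argument on the right is affine in $(a,x)$ and lies in $D_{i_l}^k\times\sigma$.

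By compactness, finitely many of the sets $S^\sharp$ form an overlapping cover, so we have a system. Fixing $a$ to be the tuple of control points of $\psi$ is an affine substitution, and the claim follows. ∎

**Lemma 4.** *The square of a polynomial is recursive on every polytope. At a coordinate corner, the locally recursive functions are closed under sums and products, and they include all squares and positive units. A locally recursive polynomial is recursive on a polytopal neighborhood of the base point in the orthant.*

*Proof.* We have $s^2=\frac14(2s)^2$ on $[-\frac12,\frac12]$, and $s^2$ is positive on $[-1,-\frac14]$ and on $[\frac14,1]$. By Lemmas 1 and 2, $s^2$ is recursive on $[-1,1]$.

Given a polynomial $H$ and a simplex containing the polytope, choose $M$ so that the Bernstein coefficients of $H/M$ lie in $[-1,1]$. Lemma 3 shows that $H^2=M^2(H/M)^2$ is recursive.

The second statement follows by clearing denominators, shrinking the neighborhood until they are positive, and applying Lemmas 1 and 2. The last statement follows from part 4 of Lemma 2. ∎

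**Lemma 5.** *A representable function at a coordinate corner is locally recursive.*

*Proof.* Let the corner have base point $p$, coordinates $y$ and orthant $\Omega$. Let $g\circ\psi$ be as in Definition 4, and put $p'=\psi(p)$. The denominator of $g$ becomes a positive unit under $\psi$. We may therefore assume that $g$ is a polynomial that is recursive on a box $D=\prod_j[a_j,b_j]$. Here $b_j>p'_j$ for all $j$, while $a_j=0$ for the boundary coordinates and $a_j<p'_j$ for the others.

We first homogenize. Let $(F_i,D_i)$ be a system that contains $(g,D)$, with all degrees at most $d$. Put
$$
\hat F_i(Y,s)=s^dF_i(Y/s),\qquad \hat D_i=\{(sx,s)\mid x\in D_i,\ 1\le s\le2\}.
$$
An overlapping cover of $D_i$ induces one of $\hat D_i$. Identity (3) becomes
$$
\hat F_i=\gamma s^d+\sum_lc_l\,\hat F_{i_l}\circ\hat\varphi_l,
$$
where $\hat\varphi_l(Y,s)=(s\varphi_l(Y/s),s)$ is linear. By Lemmas 1 and 2, $\hat g$ is recursive on $\hat D$.

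Write $\psi=\Psi/q$ with polynomials $\Psi_j$ and $q$, scaled so that $1<q(p)<2$. The polytope $\hat D$ is defined by the nonnegativity of
$$
s-1,\qquad 2-s,\qquad Y_j-a_js,\qquad b_js-Y_j .
$$
Substitute $(Y,s)=(\Psi,q)$. Each of these functions becomes a polynomial that is positive at $p$, except for the boundary components $\Psi_j=q\psi_j$, which are elementary.

An elementary polynomial is a monomial in the boundary coordinates times a polynomial that is positive at $p$. This follows from unique factorization, since no boundary coordinate divides a denominator that is nonzero at $p$.

Choose a small simplex $\sigma\subset\Omega$ that is a neighborhood of $p$ in $\Omega$. One can take $\sigma=\{y_j\ge\beta_j\text{ for all }j,\ \sum_jy_j\le\beta\}$ with suitable rational bounds. By (B1) and (B2), all the substituted functions have nonnegative Bernstein coefficients on $\sigma$, in a common degree. By (B3), the control points of $(\Psi,q)$ lie in $\hat D$.

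Lemma 3 shows that $\hat g(\Psi,q)=q^d\,(g\circ\psi)$ is recursive on $\sigma$. Hence $g\circ\psi$ is locally recursive. ∎
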